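# Optimal Assumptions from a Single Path: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner that judges each plan by its worst outcome may reject the plan that is best on average. Friedman and Koller stated that, in a finite game tree with perfect information, some *assumption* about nature always makes a plan of maximum expected utility optimal in the worst case as well. We prove this by one exchange argument. The assumption is that nature stays on the path to the best outcome that the optimal plan reaches with positive probability. The proof uses no induction, value function or minimax theorem. It applies to every optimal plan and to every distribution over nature's behaviors. When nature's choices are independent, as in the original model, the assumption can be found in linear time.

## 1 Introduction

An agent who cannot predict the results of his actions still has to rank his plans. If he knows the probabilities, he can rank them by expected utility. If he knows only what is possible, he can rank them by what they guarantee, but then rare mishaps govern his choices. A courier who reasons in this way avoids an excellent ferry because it is occasionally late.

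Friedman and Koller [FK94] study a remedy: the agent assumes that certain things will not happen, and plans for the worst of what remains. Their main result (Theorem 3.2 in [FK94]) is that, under perfect information, some assumption *supports* the plan of maximum expected utility. That is, under this assumption no plan has a better guarantee. Their preliminary report states the theorem without proof, and obtains the assumption from an iterative pruning algorithm, FindAssump, whose analysis is deferred to a full paper. We know of no published proof of the theorem in this form.

The simplest other proof we know uses backward induction. One defines the optimal expected value of every node recursively, and shows that an optimal plan moves to a child of highest value at each node it reaches with positive probability. One then builds a behavior in which nature chooses her best possible child for as long as the agent obeys the plan, and her worst child once he deviates. Finally, one checks that the value never falls before a deviation and never rises afterwards. The plan is therefore a best reply to a single behavior.

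That conclusion is familiar in game theory, and is the closest earlier result we know. We recall it as a lemma of Ben-Porath [BP97] on perfect-information games; see also [Bat97, BF10]. We have not checked the exact hypotheses of that lemma, and we do not use it.

Our observation is that the values, the recursion and the punishing behavior can all be dropped. A worst-case planner already expects the worst wherever he has assumed nothing. It is therefore enough to promise him one good path and to say nothing about the rest of the tree.

The ingredients have precedents. Friedman and Koller themselves point to "Murphy's Law" assumptions, in which nature's conduct depends on what the agent does. The comparison of one strategy's best case with another's worst case underlies the minimax domination of Halpern and Pass [HP13]. Made at the first point where the strategies differ, it underlies Li's obvious dominance [Li17]. Replacing a strategy on one subtree is a standard device (see, e.g., [AS22]). What we add is the choice of assumption that makes a single such replacement prove the whole theorem.

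Section 2 recalls the model and gives an example. Section 3 contains the proof. Section 4 discusses how to compute the assumption and what cannot be expected of it.

## 2 The framework

We use the model of [FK94]. A planning problem is a finite rooted tree. Each internal node belongs either to the agent ("he") or to nature ("she"), and each leaf carries a real utility. The tree has *perfect information* if every information set of both players is a single node. We assume this unless we say otherwise.

A *plan* $\pi$ then selects an outgoing edge at each of the agent's nodes, and a *behavior* $\beta$ selects one at each of nature's nodes. Starting at the root and following the selected edges gives the *path of* $(\pi,\beta)$. The utility of its leaf is $U(\pi,\beta)$.

Let $\Pr$ be a probability distribution on the set $\mathcal B$ of behaviors. In [FK94] it arises from independent choices at nature's nodes, but we allow any distribution. The *expected utility* of a plan is

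$$EU(\pi)=\sum_{\beta\in\mathcal B}\Pr(\beta)\,U(\pi,\beta).$$

An *assumption* is a nonempty set $\mathcal A\subseteq\mathcal B$. It is *local* if it is obtained by restricting nature's choice at each node separately. The *perceived utility* of a plan is

$$PU(\pi\mid\mathcal A)=\min_{\beta\in\mathcal A}U(\pi,\beta).$$

The assumption $\mathcal A$ *supports* $\pi^*$ if $PU(\pi^*\mid\mathcal A)\ge PU(\pi\mid\mathcal A)$ for every plan $\pi$.

**Example 2.1:** The day is clear or stormy, with equal probability. A courier sees the weather and picks a route. Nature then decides his utility, as shown in Table 1.

| Weather | Route | Utility (probability) | Expectation |
|---|---|---|---|
| clear | road | 6 | 6 |
| clear | ferry | 10 (0.8), or 0 if late (0.2) | **8** |
| clear | shortcut | 12 (0.1), or 1 (0.9) | 2.1 |
| stormy | road | 3 | **3** |
| stormy | ferry | 5 (0.5), or 0 if late (0.5) | 2.5 |

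Table 1: The courier's options

The optimal plan takes the ferry on a clear day and the road in a storm. With no assumption, the courier always takes the road. The assumption that the ferry is never late also fails, since it sends him to the ferry in a storm.

Now let him assume only the events on the path to the optimal plan's best outcome: the day is clear, and on a clear day the ferry is on time. The optimal plan has perceived utility 10. A plan that leaves this path has perceived utility 6 or 1, so the assumption supports the optimal plan. We did not need to assume that the shortcut goes badly. The courier's own caution took care of that. ∎

## 3 Choosing a good assumption

The last assumption in the example works in general. The following statement contains Theorem 3.2 of [FK94].

**Theorem 3.1:** *In a finite game tree with perfect information, and for any distribution over nature's behaviors, every plan $\pi^*$ of maximum expected utility is supported by a local assumption.*

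**Proof:** Among the behaviors of positive probability, choose $\beta^*$ to maximize $U(\pi^*,\beta^*)$. Let $m$ be this maximum, and let $Q$ be the path of $(\pi^*,\beta^*)$. Take the local assumption

$$\mathcal A=\{\beta\in\mathcal B:\ \beta\text{ agrees with }\beta^*\text{ at nature's nodes on }Q\}.$$

Every plan that agrees with $\pi^*$ on $Q$, including $\pi^*$ itself, follows $Q$ against all of $\mathcal A$ and so has perceived utility $m$.

Suppose that $PU(\pi\mid\mathcal A)>m$ for some plan $\pi$. Then there is a first node $x$ of $Q$ at which $\pi$ differs from $\pi^*$. Let $\pi'$ be the plan that uses $\pi$ at $x$ and below, and $\pi^*$ elsewhere. Consider any $\beta$ of positive probability.

- If the path of $(\pi^*,\beta)$ misses $x$, then $U(\pi',\beta)=U(\pi^*,\beta)$.
- Otherwise, the path of $(\pi',\beta)$ follows $Q$ to $x$ and there leaves $Q$ for good. Along this path the agent makes the choices of $\pi$, and nature makes only choices that $\mathcal A$ allows. It is therefore the path of $\pi$ against some member of $\mathcal A$, and
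$$U(\pi',\beta)\ \ge\ PU(\pi\mid\mathcal A)\ >\ m\ \ge\ U(\pi^*,\beta).$$

The second case occurs for $\beta=\beta^*$. Hence $EU(\pi')>EU(\pi^*)$, a contradiction. ∎

## 4 Design issues

The theorem is now proved. We turn to what the proof offers a designer, who must actually produce the assumption.

**Corollary 4.1:** *Suppose that the tree is finite with perfect information, and that nature chooses independently at her nodes with given probabilities. Given a plan $\pi^*$ of maximum expected utility, a local assumption supporting it can be found in time linear in the size of the tree, counting each numerical comparison as one step.*

**Proof:** Traverse the tree from the root, using only the edges selected by $\pi^*$ and nature's edges of positive probability. The leaves visited are exactly those that $\pi^*$ reaches with positive probability. The path to a visited leaf of greatest utility can serve as $Q$, and $Q$ determines $\mathcal A$. ∎

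The bound given in [FK94] for this task is quadratic. FindAssump does more, however: it handles trees with perfect recall and returns the least restrictive supporting assumption. Ours need not be the least restrictive.

The numerical probabilities played no part in the proof until its last line, so there is also a purely qualitative version. Let $S\subseteq\mathcal B$ be nonempty. Say that $\pi'$ *dominates* $\pi^*$ *on* $S$ if $U(\pi',\beta)\ge U(\pi^*,\beta)$ for all $\beta\in S$, with strict inequality for at least one.

**Corollary 4.2:** *In a finite game tree with perfect information, if no plan dominates $\pi^*$ on a given nonempty set $S$ of behaviors, then a local assumption supports $\pi^*$.*

**Proof:** In the proof of Theorem 3.1, read "in $S$" for "of positive probability". The two cases then show that $\pi'$ dominates $\pi^*$ on $S$, a contradiction. ∎

The designer should keep two limits in mind. First, support allows ties, both here and in [FK94], and ties with suboptimal plans cannot always be removed. Let nature toss a fair coin. After heads the agent chooses between utilities 0 and 1, and after tails between 2 and 3. The unique optimal plan is $(1,3)$. It ties with $(1,2)$ under any assumption that allows heads, and with $(0,3)$ under the assumption that allows only tails.

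Second, perfect information cannot simply be dropped for either player. Consider two equally likely behaviors and three plans, with utilities $(0,4)$, $(1,1)$ and $(-2,5)$. The first plan has the highest expected utility. Yet the second looks better under any assumption that allows the first behavior, and the third looks better under the only other assumption. We can draw this problem with nature moving first and the agent's two nodes in one information set. We can also draw it with the agent moving first and nature's three nodes in one information set. In each drawing, just one player lacks perfect information.

## 5 Conclusions

In a finite tree with perfect information, an optimal plan is supported by assuming that nature follows the path to its best positive-probability outcome. If a departure from that path guaranteed more, it could be grafted onto the plan to improve it. This argument proves the theorem of Friedman and Koller directly from the definitions, and it identifies the assumption explicitly. It does not address their question of efficiently finding the best assumption when the optimal plan has none.
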